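# Gradient-Based Adaptive Control under Saturation: An Integral Test for Stability and a Stabilizing Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how slowly the nonlinearity of a minimum-phase stochastic plant may grow before gradient-based certainty-equivalence control breaks down. The plant is $y_{k+1}=G(\phi_k^\tau\theta^*)+w_{k+1}$ with a monotone Lipschitz link $G$, and the controller is that of Liu, Zheng, Liu and Guo (2026). If $|G(x)|/x^2$ is integrable at $+\infty$ or at $-\infty$, the input can diverge exponentially while the estimate converges. This covers saturation, sigmoid, tanh and ReLU, and it has positive probability in the simulation example of that paper. For identifiable plants with regular links, and with the estimated input gain kept away from zero, divergence of both integrals is necessary and sufficient for global stability and optimality. At the critical growth $|x|/\log|x|$, identifiability is not needed. Finally, we add to the update a term of almost surely finite total length. It restores stability and the known tracking rate for every link in the class, without excitation, input constraints or a known parameter set.

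## 1. Introduction

Stochastic gradient (SG) algorithms are among the cheapest tools for controlling an unknown system online. For linear minimum-phase plants, the SG-based certainty-equivalence controller is stable and optimal without any excitation condition (Goodwin, Ramadge and Caines, 1981; Chen and Guo, 1991). For nonlinear plants, the study of its limitations has concentrated on nonlinearities that grow too fast (e.g., Guo, 1997). Many common nonlinearities have the opposite feature: they flatten out.

Liu, Zheng, Liu and Guo (2026) proposed an SG algorithm with a larger gain. They analyzed it under a weak convexity condition intended to include saturation, sigmoid, ReLU and tanh models. Their control theorem also assumes that
$$u_{k-1}^2=O\Big(\sum_{t=0}^k\lambda^{k-t}(y_t^2+w_t^2)\Big),\qquad 0<\lambda<1. \tag{1}$$
Li (2026) imposes essentially the same bound along the closed-loop trajectory of a nonlinear least-squares regulator. For a linear plant, (1) follows from the location of the zeros. For a saturating plant it does not, since a large input no longer produces a large output.

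Other recent work keeps the input under control by design. Zhang, Wahlberg and Zhang (2026) treat monotone links using a known compact parameter set and a uniformly Lipschitz family of stabilizing feedback laws. For stable linear plants with binary sensors, Zhang and Guo (2024) observe that the certainty-equivalence input is hard to bound, and they switch to a probing signal when it becomes too large.

These works leave a basic question unasked. *If the linear part of the plant is minimum phase, for which links does the SG controller keep its own input stable?* Our contributions are as follows.

- Firstly, we show that the controller can fail whenever one of the integrals $\int_1^\infty|G(\pm x)|x^{-2}dx$ converges. At input level $u$, the estimate moves by about $|G(u)/u|$ per step. Along a geometrically growing input these steps are summable, so the estimate may never leave an unstable region.

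- Secondly, we show that this test is exact for identifiable plants with regular links, when the estimated input gain stays away from zero. For links growing at least like $|x|/\log|x|$, identifiability can be dropped. Condition (1) is assumed in neither result.

- Finally, we correct the update, keeping the control law and a cost per step that is linear in the dimension. The corrected controller attains the rate of Liu et al. (2026) for all our links, from every initial condition. For set-point control, the link may even be unknown.

Section 2 gives the model, and Section 3 the algorithms, theorems and proofs. Section 4 applies the results to examples, and Section 5 concludes.

## 2. Problem Formulation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $^\tau$ for the transpose, $\mathbb I$ for an indicator, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Positive constants $c,C$ may change from line to line. In pathwise estimates they may depend on the sample path, but not on time.

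Besides the Kronecker lemma and the usual martingale convergence theorems (Hall and Heyde, 1980), we use three classical facts.

- *Robbins and Siegmund (1971).* Let $V_k,a_k,b_k,c_k$ be nonnegative and adapted, with $\mathbb E_kV_{k+1}\le(1+a_k)V_k+b_k-c_k$ and $\sum(a_k+b_k)<\infty$ a.s. Then $V_k$ converges and $\sum c_k<\infty$ a.s.
- *Lévy's conditional Borel–Cantelli lemma.* For uniformly bounded, nonnegative, adapted $Z_k$, the series $\sum Z_{k+1}$ and $\sum\mathbb E_kZ_{k+1}$ a.s. converge or diverge together.
- *Abel–Dini.* If $0<N_k\uparrow\infty$, then $\sum(N_k-N_{k-1})/N_k=\infty$.

### 2.2 Model and Assumptions

For $p\ge1$ and $q\ge2$, consider
$$y_{k+1}=G(\phi_k^\tau\theta^*)+w_{k+1},\qquad \phi_k=[y_k,\dots,y_{k-p+1},u_k,\dots,u_{k-q+1}]^\tau. \tag{2}$$
The parameter $\theta^*=[a_1,\dots,a_p,b_1,\dots,b_q]^\tau$ is unknown. The initial values are deterministic, and $w_0=0$. Put $A(z)=\sum a_iz^{i-1}$ and $B(z)=\sum b_iz^{i-1}$, where $z$ is the backward shift. For a general vector $\theta$, the entries are written $\hat a_i,\hat b_i$ and the polynomials $A_\theta,B_\theta$. The entries of $\theta_k$ are written $\hat a_{i,k},\hat b_{i,k}$.

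**Assumption 1.** $\{w_k,\mathcal F_k\}$ is a martingale difference sequence, and $\mathbb E_k|w_{k+1}|^\alpha\le\sigma^\alpha$ for constants $\alpha>2$ and $\sigma$.

**Assumption 2.** $G$ is nondecreasing and $L$-Lipschitz. The reference is $y_{k+1}^*=G(v_k)$, where $\{v_k\}$ is deterministic and lies in a compact interval $I$. On a neighborhood of $I$, the derivative $G'$ exists and is continuous and positive.

**Assumption 3.** $B(z)\ne0$ for $|z|\le1$.

Assumption 1 implies that, almost surely,
$$\sum_{k=1}^n(w_k^2-\mathbb E_{k-1}w_k^2)=o(n),\qquad \sum_{k\ge0}\frac{|w_k|^\alpha}{(k+2)\log^2(k+2)}<\infty. \tag{3}$$
In particular, $\sum_{k\le n}w_k^2=O(n)$ and $\sum_{k\le n}|w_k|^\alpha=o(n\log^2n)$.

Let $g_k=G'(v_k)$ and $\underline g=\min_IG'$. The lower sector bound of the link is
$$h(x)=\inf\Big\{\frac{G(v+t)-G(v)}{t}:\ v\in I,\ 0<|t|\le x\Big\},\qquad h(0)=\underline g.$$
It is positive and nonincreasing.

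**Remark 1.** Assumption 2 covers tanh, the sigmoid, and ReLU with references bounded away from zero. Model (2) also includes logistic binary outputs and saturated observations of $\phi_k^\tau\theta^*$ plus Gaussian noise. In those cases $G$ gives the conditional mean, and $w_{k+1}=y_{k+1}-\mathbb E_ky_{k+1}$.

Define the control error $e_k=\mathbb E_ky_{k+1}-y^*_{k+1}$. We call a trajectory *stable* if $\sum_{k\le n}(y_k^2+u_k^2)=O(n)$, and *optimal* if $\sum_{k\le n}e_k^2=o(n)$.

## 3. Main Results

### 3.1 The SG Controller

The certainty-equivalence equation $G(\phi_k^\tau\theta_k)=y_{k+1}^*$ says that $u_k$ is chosen to satisfy
$$\phi_k^\tau\theta_k=v_k. \tag{4}$$
With the squared loss, the algorithm of Liu et al. (2026) becomes
$$
\begin{aligned}
&\theta_{k+1}=\Pi_k(\theta_k+P_k),\qquad P_k=\mu_kg_k\phi_k(y_{k+1}-y_{k+1}^*),\\
&\mu_k=\frac{\mu}{s_k+g_k^2\|\phi_k\|^2},\qquad s_k=r_k^{\beta_1}\log^{\beta_2}r_k,\qquad r_k=\beta_3+\sum_{t=1}^kg_t^2\|\phi_t\|^2.
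\end{aligned}\tag{5}
$$
As in that paper, $\beta_3>1$, and either $\beta_1=\frac12$, $\beta_2>\frac12$ or $\beta_1\in(\frac12,1]$, $\beta_2=0$. We absorb the factor 2 from the loss into $\mu$ and take $0<\mu<2\underline g/L$.

The map $\Pi_k$ keeps (4) solvable. We allow either of two rules.

- **(R1)** If $\hat b_1=0$, replace it by $2^{-k}$. Otherwise do nothing.
- **(R2)** Project onto the half-space $\{\hat b_1\operatorname{sgn}b_1\ge\underline b\}$, where $0<\underline b\le|b_1|$.

If the conditional noise laws have no atoms, (R1) is a.s. never active, and (5) is the original algorithm. Rule (R2) uses a classical form of prior information (cf. Praly, Lin and Kumar, 1989). We assume $\hat b_{1,0}\neq0$, and under (R2) that $\theta_0$ lies in the half-space.

Put $\tilde\theta_k=\theta_k-\theta^*$ and $\Delta_k=\phi_k^\tau\theta^*-v_k$, so that $\Delta_k=-\phi_k^\tau\tilde\theta_k$ by (4). Since $e_k=G(v_k+\Delta_k)-G(v_k)$,
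$$\Delta_k^2h(|\Delta_k|)\le\Delta_ke_k,\qquad e_k^2\le L\Delta_ke_k,\qquad |e_k|\ge h(1)\min\{1,|\Delta_k|\}. \tag{6}$$

The first lemma follows the Lyapunov argument of Liu et al. (2026), but retains the product $\Delta_ke_k$. This use of monotonicity is familiar from Kakade et al. (2011).

**Lemma 1.** *Under Assumptions 1 and 2, almost surely $\|\tilde\theta_k\|$ and $\sum\mu_kg_k\phi_kw_{k+1}$ converge, $\theta_{k+1}-\theta_k\to0$, and*
$$\sum_k\mu_k\Delta_ke_k<\infty. \tag{7}$$

*Proof.* Choose $\epsilon>0$ with $(1+\epsilon)\mu L<2\underline g$. By (6) and $\mu_kg_k^2\|\phi_k\|^2\le\mu$,
$$\mathbb E_k\big[2\tilde\theta_k^\tau P_k+(1+\epsilon)\|P_k\|^2\big]\le-c\mu_k\Delta_ke_k+C\mu_k^2g_k^2\|\phi_k\|^2, \tag{8}$$
with deterministic $c,C$. Moreover,
$$\sum_{k\ge1}\mu_k^2g_k^2\|\phi_k\|^2\le\mu^2\int_{\beta_3}^\infty\frac{dx}{x^{2\beta_1}\log^{2\beta_2}x}<\infty. \tag{9}$$
Both rules satisfy
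$$\|\Pi_k(\theta)-\theta^*\|^2\le(1+2^{-k})\|\theta-\theta^*\|^2+2^{1-k}. \tag{10}$$
The Robbins–Siegmund theorem gives (7) and the convergence of $\|\tilde\theta_k\|$. The martingale converges by (9). Finally, $\|\mu_kg_k\phi_ke_k\|^2\le\mu L\mu_k\Delta_ke_k\to0$, so $P_k\to0$. ∎

**Lemma 2.** *Under Assumptions 2 and 3, there is $\lambda\in(0,1)$ such that, for any input,*
$$\|\phi_k\|\le CX_k,\qquad X_k:=\sum_{j=0}^k\lambda^{k-j}(1+|\Delta_j|+|w_j|).$$
*Consequently, for $m\ge1$ and any positive nonincreasing weights $\pi_k$,*
$$\sum_{k\le n}\pi_k\|\phi_k\|^m\le C\sum_{k\le n}\pi_kX_k^m\le C\sum_{k\le n}\pi_k(1+|\Delta_k|^m+|w_k|^m). \tag{11}$$

*Proof.* We have $|y_{k+1}|\le C+L|\Delta_k|+|w_{k+1}|$ and $B(z)u_k=v_k+\Delta_k-A(z)y_k$. The coefficients of $1/B(z)$ decay geometrically, which gives the first bound. For (11), apply Jensen's inequality to $X_k^m$ and interchange the sums. ∎

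### 3.2 Instability for Slowly Growing Links

We say that *windup* occurs if $\theta_k$ converges to a vector with $\hat b_1\ne0$, while
$$\liminf_k|u_k|^{1/k}>1\quad\text{and}\quad\liminf_k|e_k|>0.$$
Such a trajectory is neither stable nor optimal.

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that, for some $\varsigma\in\{-1,1\}$,*
$$\int_1^\infty|G(\varsigma x)|\,x^{-2}\,dx<\infty. \tag{12}$$

*(i) Under either rule, and for every $\varepsilon>0$, there is a nonempty open set of initial conditions from which windup has probability at least $1-\varepsilon$.*

*(ii) Use (R1). Let the initial inputs and outputs be zero, let $v_0\ne0$, and let the conditional noise laws have full support. Then windup has positive probability for Lebesgue-almost every $\theta_0$. More precisely, put $u_0=v_0/\hat b_{1,0}$ and $\bar y=y_1^*-\hat b_{1,0}/(\mu_0g_0u_0)$. It suffices that*
$$\hat b_{2,0}\ne0,\qquad \chi:=v_1-\hat a_{1,0}\bar y-\hat b_{2,0}u_0\ne0. \tag{13}$$

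*Proof. Step 1: a trap.* Fix any $\rho>1$ with $\sum_{i=2}^q|b_i|\rho^{1-i}<|b_1|$. Take $\theta^\circ$ whose entries satisfy $\hat b_1\ne0$ and
$$-\hat b_2/\hat b_1>\rho+\sum_{i=3}^q|\hat b_i/\hat b_1|\rho^{2-i}. \tag{14}$$
Under (R2), take it in the interior of the half-space. For $\eta,U>0$, write $\phi_k\in\mathcal C$ if
$$\varsigma\operatorname{sgn}(b_1)u_k>U,\qquad |u_{k-i}|<\rho^{-i}|u_k|\ \ (1\le i<q),\qquad |y_{k-i}|<\eta|u_k|\ \ (0\le i<p).$$
Fix $\eta$ small enough that the following hold for all large $U$.

- (a) Every $\Pi_k$ is the identity on the ball $\|\theta-\theta^\circ\|<2\eta$.
- (b) If $\phi_k\in\mathcal C$, then $c|u_k|\le\varsigma\phi_k^\tau\theta^*\le C_1|u_k|$.
- (c) If $\phi_k\in\mathcal C$, $\|\theta_{k+1}-\theta^\circ\|<2\eta$ and $|y_{k+1}|<\eta|u_k|$, then $u_{k+1}/u_k>\rho$, and hence $\phi_{k+1}\in\mathcal C$.

Property (b) follows from the choice of $\rho$. For (c), equation (4) gives, in terms of the entries of $\theta_{k+1}$,
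$$\frac{u_{k+1}}{u_k}\ge-\frac{\hat b_2}{\hat b_1}-\sum_{i=3}^q\Big|\frac{\hat b_i}{\hat b_1}\Big|\rho^{2-i}-C\Big(\eta+\frac1U\Big),$$
and (14) is a strict inequality.

Let $F(x)=|G(\varsigma C_1x)-G(0)|+\sqrt x+|G(0)|+\sup_k|y_k^*|$. This function is nondecreasing, and $\int_1^\infty F(t)t^{-2}dt<\infty$ by (12). Monotonicity gives
$$\frac{F(x)}x\le\frac\rho{\rho-1}\int_x^{\rho x}\frac{F(t)}{t^2}\,dt. \tag{15}$$

Suppose that
$$\|\theta_n-\theta^\circ\|<\eta,\qquad\phi_n\in\mathcal C, \tag{16}$$
and that $w_{k+1}^2\le U\rho^{k-n}$ for all $k\ge n$. By Chebyshev's inequality, this noise event has conditional probability at least $1-\sigma^2\rho/((\rho-1)U)$ given $\mathcal F_n$.

We show by induction that $\phi_k\in\mathcal C$ for all $k\ge n$. Suppose this holds up to time $k$. For $n\le j\le k$ we then have $|u_j|>U\rho^{j-n}$. By (b),
$$|y_{j+1}|+|y_{j+1}^*|\le F(|u_j|),\qquad \|P_j\|\le\frac{\mu F(|u_j|)}{\underline g\,|u_j|}.$$
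The intervals $[|u_j|,\rho|u_j|]$ are disjoint subsets of $[U,\infty)$. If $U$ is large, (15) therefore gives
$$\sum_{j=n}^k\|P_j\|\le C\int_U^\infty\frac{F(t)}{t^2}\,dt<\eta,\qquad |y_{k+1}|<\eta|u_k|.$$
The required size of $U$ is deterministic and independent of $n$ and $k$. Properties (a) and (c) complete the induction.

It follows that $\theta_k$ converges inside the ball in (a), and that $|u_k|>U\rho^{k-n}$. By (b), $|\Delta_k|\to\infty$, so $\liminf|e_k|\ge h(1)$. This is windup.

*Step 2: proof of (i).* Take $\theta_0=\theta^\circ$. Let $\varsigma\operatorname{sgn}(b_1)u_{-1}$ be large and the other initial values zero. Then $u_0/u_{-1}$ is close to $-\hat b_2/\hat b_1>\rho$, so (16) holds at $n=0$. It also holds for nearby initial conditions. Since $U$ can be arbitrarily large, (i) follows.

*Step 3: proof of (ii).* The estimates and inputs are functions of the outputs. We construct finitely many output values that lead to (16). Enlarge $\rho$ so that also $\sum_{i\ge3}|\hat b_{i,0}|\rho^{2-i}<|\hat b_{2,0}|$, and let $\epsilon>0$ be small.

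The only nonzero entry of $\phi_0$ is $u_0$, so the first update changes only $\hat b_1$. Choose $y_1=\bar y+O(\epsilon)$ so that $\hat b_{1,1}=\pm\epsilon$. Then $u_1=\pm(\chi+O(\epsilon))/\epsilon$. Select the sign for which $\varsigma b_1u_1>0$.

Next choose $y_2$ so that $\hat b_{1,2}=-\epsilon\operatorname{sgn}\hat b_{2,0}$. Since $1/\mu_1=O(\epsilon^{-2})$,
$$|y_2-y_2^*|\le\frac{2\epsilon}{\mu_1g_1|u_1|}=O(1),\qquad\theta_2-\theta_1=O(\epsilon).$$
Thus $\theta^\circ:=\theta_2$ satisfies (14) for small $\epsilon$.

Take $y_k=y_k^*$ for $k\ge3$, which freezes the estimate at $\theta^\circ$. Fix $M\ge4/|\hat b_{2,0}|$, independent of $\epsilon$, such that
$$1+\max_{j<k}|u_j|\le M\epsilon|u_k|$$
holds at $k=1$. Whenever this inequality holds, (4) gives $u_{k+1}=\epsilon^{-1}(|\hat b_{2,0}|+O(\epsilon))u_k$, uniformly in $k$. For small $\epsilon$, it therefore holds at $k+1$ as well, and $u_{k+1}/u_k>\rho$.

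Fix such an $\epsilon$. For any $\eta$ and $U$, condition (16) now holds at some finite $n$. By continuity, it holds on an open set of values $(y_1,\dots,y_n)$, and this set has positive probability. Step 1 applies.

Finally, $u_0$ and $\bar y$ do not depend on $\hat b_{2,0}$. Hence (13) holds for almost every $\theta_0$. ∎

**Remark 2.** Windup is not caused by a failure of weak convexity along the trajectory. For $J_k(\theta)=(G(\phi_k^\tau\theta^*)-G(\phi_k^\tau\theta))^2$, (6) gives
$$\nabla J_k(\theta_k)^\tau\tilde\theta_k=2g_k\Delta_ke_k\ge(2\underline g/L)J_k(\theta_k).$$
Nor is it caused by division by a vanishing gain estimate. The hypothesis that is lost is (1).

### 3.3 Stability and the Integral Test

Let $\Omega_0=\{\inf_k|\hat b_{1,k}|>0\}$. Under (R2), this is the whole sample space. On $\Omega_0$, equation (4) and Lemma 1 give
$$|\Delta_{k+1}|\le C\|\phi_{k+1}\|\le C(1+\|\phi_k\|+|w_{k+1}|). \tag{17}$$

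Our first stability result needs no identifiability and allows degenerate noise.

**Theorem 2.** *Let Assumptions 1–3 hold, with $\beta_1<1$. Suppose that $|G(x)|\ge c|x|/\log|x|$ for all large $|x|$. Then, almost surely on $\Omega_0$, the trajectory is stable and*
$$\frac1n\sum_{k\le n}e_k^2=O(n^{\gamma-1})\qquad\text{for every }\gamma>\max\{\beta_1,2/\alpha\}.$$

*Proof.* The hypothesis gives $h(x)\ge c/\log(2+x)$. For $m\in\{2,\alpha\}$, $\kappa>1$ and $k\ge2$, set
$$S_k=\max\Big\{k^\kappa,\ \sum_{j\le k}|\Delta_j|^m\Big\}.$$
By (3) and (11), $\sum_{j\le k}\|\phi_j\|^m=O(S_k)$. By (17), it follows that $S_{k+1}=O(S_k)$. We claim that
$$\mu_k^{-1}=O(S_k^{2/m})\quad\Longrightarrow\quad S_n\le n^{\kappa+o(1)}. \tag{18}$$

Indeed, $|\Delta_k|^m\le S_k$, so the premise and (6) yield
$$\mu_k\Delta_ke_k\ge\frac{c\Delta_k^2}{S_k^{2/m}\log S_k}\ge\frac{c|\Delta_k|^m}{S_k\log S_k}.$$
If $S_k>k^\kappa$, then $S_k-S_{k-1}\le|\Delta_k|^m$. Using $S_k=O(S_{k-1})$, we obtain in that case
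$$\log\log S_k-\log\log S_{k-1}\le C\mu_k\Delta_ke_k.$$
The right side is summable and $S_k\to\infty$, so $S_k=k^\kappa$ infinitely often. Summing from the last such index not exceeding $n$ gives $\log\log S_n\le\log\log n^\kappa+o(1)$. This proves (18).

First take $m=2$. The premise holds because $\mu_k^{-1}=O(r_k)=O(S_k)$. As $\kappa>1$ is arbitrary, $r_n\le n^{1+o(1)}$.

Next take $m=\alpha$ and $\kappa=\alpha\gamma/2$, where $\max\{\beta_1,2/\alpha\}<\gamma<1$. Both $s_k=O(k^\gamma)$ and $\|\phi_k\|^2$ are $O(S_k^{2/\alpha})$. Hence (18) applies and gives $\mu_k^{-1}\le k^{\gamma+o(1)}$.

By (7), $\sum_{k\le n}\Delta_ke_k\le n^{\gamma+o(1)}$. Since $|\Delta_k|=O(k)$, (6) gives the same bound for $\sum_{k\le n}\Delta_k^2$ and $\sum_{k\le n}e_k^2$. Stability follows from (11), and the rate follows because $\gamma$ is arbitrary. ∎

To reach the exact threshold, we add a standard identifiability condition.

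**Assumption 4.** $A$ and $B$ are coprime, and $|a_p|+|b_q|>0$. Moreover, $\alpha\ge4$ and $\mathbb E_kw_{k+1}^2\ge\sigma_0^2$ for a constant $\sigma_0>0$.

**Theorem 3.** *Let Assumptions 1–4 hold, and suppose that*
$$\int_1^\infty\frac{h(x)}x\,dx=\infty. \tag{19}$$
*Then, almost surely on $\Omega_0$, the trajectory is stable, $\theta_k$ converges to a nonzero multiple of $\theta^*$, and*
$$\frac1n\sum_{k\le n}e_k^2=o\Big(\frac{\log^{\beta_2}n}{n^{1-\beta_1}}\Big).$$

*Proof.* Pathwise statements below are made on $\Omega_0$. Let $D_k=\operatorname{dist}(\theta_k,\mathbb R\theta^*)$. Since $\mu_k\ge c/r_k$, (7) gives
$$\sum_k\Delta_ke_k/r_k<\infty. \tag{20}$$

*Step 1: $\sum1/r_k=\infty$.* Suppose not. Then $n=o(r_n)$, by monotonicity. Put $S_n=1+\sum_{k\le n}\Delta_k^2$. By (11), $r_n=O(n+S_n)$, so $r_n=O(S_n)$ and $S_n\to\infty$. By (3) and (17), $S_k\le C_2S_{k-1}$. Hence
$$\frac{\Delta_ke_k}{r_k}\ge c\,\frac{S_k-S_{k-1}}{S_k}\,h(\sqrt{S_k})\ge c\int_{S_{k-1}}^{S_k}\frac{h(\sqrt{C_2t})}{t}\,dt.$$
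By (19), the right side has an infinite sum. This contradicts (20).

*Step 2: the state is often bounded.* By (6), $|\Delta_k|\le1+\Delta_ke_k/h(1)$. Also, $\sum_{k\le n}|w_k|=O(n)$, so summation by parts gives $\sum_{k\le n}|w_k|/r_k\le C\sum_{k\le n}1/r_k$. Thus (11) and (20) yield
$$\sum_{k\le n}X_k/r_k\le C_3\sum_{k\le n}1/r_k.$$
With $K_1=2C_3$, Markov's inequality and Step 1 give
$$\sum_kr_k^{-1}\,\mathbb I\{X_k\le K_1\}=\infty. \tag{21}$$

*Step 3: excitation by the noise.* We prove that
$$\sum_ks_k^{-1}\,\mathbb I\{X_k\le K,\ D_k\ge\delta\}<\infty\qquad\text{for all }K,\delta>0. \tag{22}$$
It suffices to treat fixed rational $K$ and $\delta$.

Let $\ell=p+q-1$ and
$$\Lambda_\theta(z)=B(z)A_\theta(z)-B_\theta(z)A(z)=\sum_{i=0}^{\ell-1}\Lambda_i(\theta)z^i.$$
If $\Lambda_\theta=0$, coprimeness makes $(A_\theta,B_\theta)$ a polynomial multiple of $(A,B)$. The multiplier is constant because $|a_p|+|b_q|>0$. The linear map $\theta\mapsto\Lambda_\theta$ therefore has kernel $\mathbb R\theta^*$, and $\sum_i\Lambda_i(\theta_k)^2\ge cD_k^2$.

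Eliminating the inputs gives the identity
$$\sum_{i=0}^{\ell-1}\Lambda_i(\theta_k)y_{k+\ell-i}=\sum_{i=1}^q\phi_{k+\ell+1-i}^\tau\big(b_i\theta_k-\hat b_{i,k}\theta^*\big).$$
Substitute
$$y_j=y_j^*+e_{j-1}+w_j,\qquad\phi_j^\tau\theta^*=v_j+\Delta_j,\qquad\phi_j^\tau\theta_k=v_j+\phi_j^\tau(\theta_k-\theta_j).$$
Collect the terms containing $y^*$ and $v$ into an $\mathcal F_k$-measurable variable $\bar\xi_k$. Then $\xi_k:=\bar\xi_k+\sum_i\Lambda_i(\theta_k)w_{k+\ell-i}$ satisfies
$$|\xi_k|\le C\sum_{j=k}^{k+\ell}\big(|\Delta_j|+\|\phi_j\|\,\|\theta_j-\theta_k\|\big). \tag{23}$$

By Assumption 4,
$$\mathbb E_k\xi_k^2\ge\bar\xi_k^2+\sigma_0^2\sum_i\Lambda_i(\theta_k)^2,\qquad \mathbb E_k\xi_k^4\le C(\mathbb E_k\xi_k^2)^2,$$
with deterministic $C$. Apply the Paley–Zygmund inequality $\mathbb P(Z\ge\frac12\mathbb EZ)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$ conditionally to $Z=\xi_k^2$, and Chebyshev's inequality to the noise. We obtain deterministic $c_0,c_1,K_0>0$ such that the event
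$$E_k=\Big\{|\xi_k|\ge c_1D_k,\ \max_{1\le i\le\ell}|w_{k+i}|\le K_0\Big\}\in\mathcal F_{k+\ell}$$
satisfies $\mathbb P(E_k\mid\mathcal F_k)\ge c_0$.

Suppose that $X_k\le K$, $D_k\ge\delta$ and $E_k$ occurs. By (17), $\|\phi_j\|\le C$ for $k\le j\le k+\ell$, and hence $\mu_j\ge c/s_k$ for these $j$. The increments of $\theta_k$ tend to zero. For large $k$, (23) therefore forces $|\Delta_j|\ge c$ for one such $j$, and so
$$\sum_{j=k}^{k+\ell}\mu_j\Delta_je_j\ge c/s_k.$$
By (7), the series in (22) converges once its terms are multiplied by $\mathbb I_{E_k}$. Lévy's lemma, applied along each residue class modulo $\ell$, removes this factor.

*Step 4: estimates near the line $\mathbb R\theta^*$.* Let $t_k\theta^*$ be the orthogonal projection of $\theta_k$ onto this line. If $D_k$ is small, then $|t_k|\ge c$, because $|t_kb_1|\ge|\hat b_{1,k}|-D_k$. In that case (4) gives $|\Delta_k|\le C+CD_kX_k$.

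Put $\lambda_1=(1+\lambda)/2$ and $W_k=\sum_{j=0}^k\lambda_1^{k-j}(1+|w_j|)$. Since $X_k=\lambda X_{k-1}+1+|\Delta_k|+|w_k|$, there is $\delta_0>0$ such that
$$D_k\le\delta_0\quad\Longrightarrow\quad X_k\le\lambda_1X_{k-1}+C(1+|w_k|). \tag{24}$$

Write $f_k=G(\phi_k^\tau\theta^*)$. The martingale strong law gives $\sum_{k\le n}f_kw_{k+1}=o(\sum_{k\le n}f_k^2)+O(1)$. Expanding $\sum y_{k+1}^2$ and using (3), we get $r_n\ge cn$. Thus $\sum s_k^{-2}<\infty$, and the martingale $\sum(w_k^2-\mathbb E_{k-1}w_k^2)/s_{k-1}$ converges. By convexity,
$$\frac{W_k^2}{s_k}\le\lambda_1\frac{W_{k-1}^2}{s_{k-1}}+C\,\frac{1+w_k^2}{s_{k-1}}.$$
It follows that
$$W_k^2=o(s_k),\qquad\sum_{k\in J}\frac{W_k^2}{s_k}\le C_4\sum_{k\in J}\frac1{s_k}+o(1), \tag{25}$$
uniformly over integer intervals $J$ as $\min J\to\infty$.

*Step 5: $D_k\to0$.* Suppose that $\limsup D_k>3\delta$, where $0<3\delta\le\delta_0$. By (21), (22) and $s_k=O(r_k)$, there are arbitrarily large $n$ with $X_n\le K_1$ and $D_n<\delta$.

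For such an $n$, let $n''$ be the first later time with $D_{n''}>3\delta$. Let $n'-1$ be the last time before $n''$ with $D_{n'-1}<\delta$, and put $J=[n',n'')$. For large $n$ we have $D_{n'}<2\delta$, so $\|\theta_{n''}-\theta_{n'}\|\ge\delta$. On $J$ we have $D_k\ge\delta$. Iterating (24) from time $n$ also gives $X_k\le CW_k$ on $J$.

Under either rule,
$$\|\theta_{n''}-\theta_{n'}\|\le2\max_{n'\le i<n''}\Big\|\sum_{k=i}^{n''-1}P_k\Big\|+2^{1-n'}.$$
For (R2), this follows by unrolling the scalar recursion $x_{k+1}=\max\{x_k+\zeta_k,\underline b\}$ obeyed by the constrained entry. Lemma 1 and the Cauchy–Schwarz inequality now give
$$\delta\le C\Big(\sum_{k\in J}\frac{W_k^2}{s_k}\Big)^{1/2}\Big(\sum_{k\in J}\mu_ke_k^2\Big)^{1/2}+o(1).$$

The second sum tends to zero by (6) and (7), so the first tends to infinity. By (25), $\sum_J1/s_k\to\infty$. Moreover, for large $n$, at least half of this weight lies on indices with $W_k^2\le4C_4$. At those indices $X_k\le C$ and $D_k\ge\delta$. This contradicts (22).

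*Step 6: conclusion.* Now (24) applies for all large $k$, so $\|\phi_k\|=O(W_k)$. This gives stability and $r_n=O(n)$. By (25), $\mu_k^{-1}=O(k^{\beta_1}\log^{\beta_2}k)$. The rate follows from (6), (7) and the Kronecker lemma.

Finally, $\|\tilde\theta_k\|^2=(t_k-1)^2\|\theta^*\|^2+D_k^2$ converges, and $t_{k+1}-t_k\to0$. Hence $t_k$ converges. Its limit is nonzero by Step 4. ∎

Call the link *regular* if $|G(\varsigma x)|=O(xh(x))$ as $x\to\infty$, for at least one sign $\varsigma$. This holds if $G$ is bounded on a half-line, since $xh(x)\ge h(1)$ for $x\ge1$. It also holds if $G$ is odd and $G(x)/x$ is eventually nonincreasing.

**Corollary 1 (integral test).** *Let Assumptions 1–4 hold, let $G$ be regular, and use (R2). The closed loop is almost surely stable and optimal from every initial condition if and only if*
$$\int_1^\infty\frac{|G(x)|}{x^2}\,dx=\int_1^\infty\frac{|G(-x)|}{x^2}\,dx=\infty.$$

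*Proof.* Necessity is Theorem 1(i). If both integrals diverge, regularity gives (19), and Theorem 3 applies. ∎

**Remark 3.** Convergence to a random multiple of $\theta^*$ was established for the linear SG regulator by Becker, Kumar and Wei (1985), and the coprimeness argument in Step 3 is classical. In the linear theory, stability is known before the estimates are studied. Here only the recurrence property (21) is available at first, and stability is deduced last.

### 3.4 A Corrected Algorithm for All Links

Theorem 1 suggests that the steps taken during an input burst should not be summable. Their squares must remain summable, however, so that the noise averages out. We achieve both with a second clock $N_k$ that counts unusually large regressors. Define
$$R_k=(k+2)\log^2(k+2)+\sum_{j=0}^k\|\phi_j\|^\alpha,\qquad\omega_k=\frac{\|\phi_k\|^\alpha}{R_k},\qquad N_k=1+\sum_{j=0}^k\omega_j.$$
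Let $\operatorname{sat}_K$ denote truncation to $[-K,K]$. Keep the control law (4), and replace the update by
$$
\begin{aligned}
&\theta_{k+1}=\Pi_k(\theta_k+P_k+Q_k),\\
&Q_k=\nu_k\phi_k\operatorname{sat}_{N_k^{1/3}}(y_{k+1}-y_{k+1}^*),\qquad\nu_k=\frac{\|\phi_k\|^{\alpha-1}}{R_kN_k}.
\end{aligned}\tag{26}
$$

**Theorem 4.** *Let Assumptions 1–3 hold, with $\beta_1<1$. Use (4) and (26) with either rule. From every initial condition, almost surely the trajectory is stable, $\sum_k\|Q_k\|<\infty$, and*
$$\frac1n\sum_{k\le n}e_k^2=o\Big(\frac{\log^{\beta_2}n}{n^{1-\beta_1}}+\frac{\log^{4/\alpha}n}{n^{1-2/\alpha}}\Big). \tag{27}$$

*Proof. Step 1: the Lyapunov inequality.* Put $\epsilon_k=\omega_kN_k^{-4/3}$. Then $\sum\epsilon_k\le\int_1^\infty x^{-4/3}dx<\infty$. Since $\nu_k\|\phi_k\|=\omega_k/N_k$ and $\omega_k\le1$,
$$\|Q_k\|\le\omega_k,\qquad\|Q_k\|^2\le\epsilon_k.$$

For $e\ge0$, $K\ge1$ and real $w$,
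$$\operatorname{sat}_K(e+w)\ge\min\{e,\tfrac12\}+w-(w-K/2)^+\ge\min\{e,\tfrac12\}+w-\frac{w^2}{2K}.$$
Use this inequality, its mirror image for $e\le0$, and $|\Delta_k|\le\|\tilde\theta_k\|\|\phi_k\|$. We obtain
$$\mathbb E_k[2\tilde\theta_k^\tau Q_k]\le-2\nu_k|\Delta_k|\min\{|e_k|,\tfrac12\}+\sigma^2\epsilon_k(1+\|\tilde\theta_k\|^2). \tag{28}$$

With $\epsilon$ as in (8), we have $\|P_k+Q_k\|^2\le(1+\epsilon)\|P_k\|^2+(1+1/\epsilon)\epsilon_k$. Combine this with (8)–(10) and (28). The Robbins–Siegmund theorem shows that $\|\tilde\theta_k\|$ converges, that (7) holds, and, by (6), that
$$\sum_k\nu_k|\Delta_k|\,\mathbb I\{|\Delta_k|>1\}<\infty.$$
Since $|\Delta_k|\le C\|\phi_k\|$, it follows that
$$\sum_k\frac{|\Delta_k|^\alpha\,\mathbb I\{|\Delta_k|>1\}}{R_kN_k}<\infty. \tag{29}$$

*Step 2: the second clock is bounded.* Apply (11) with $m=\alpha$ and $\pi_k=1/(R_kN_k)$. By (3) and (29),
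$$\sum_k\frac{\omega_k}{N_k}\le C\sum_k\frac{1+|\Delta_k|^\alpha+|w_k|^\alpha}{R_kN_k}<\infty.$$
The Abel–Dini theorem forces $\sum\omega_k<\infty$. Hence $\sum\|Q_k\|<\infty$.

The Kronecker lemma now gives $\sum_{k\le n}\|\phi_k\|^\alpha=o(R_n)$. By the definition of $R_n$, this means
$$\sum_{k\le n}\|\phi_k\|^\alpha=o(n\log^2n). \tag{30}$$

*Step 3: stability and the rate.* By (30), $r_n=O(n\log^2n)$ and $\|\phi_n\|^2=o((n\log^2n)^{2/\alpha})$. Since $\beta_1<1$ and $\alpha>2$, we have $\mu_n^{-1}=O(n^\gamma)$ for some $\gamma<1$. Thus (7) gives $\sum_{k\le n}\Delta_ke_k=O(n^\gamma)$.

For $M\ge1$, split the indices according to whether $|\Delta_k|\le M$. By (6) and (30),
$$\sum_{k\le n}\Delta_k^2\le\frac M{h(1)}\sum_{k\le n}\Delta_ke_k+M^{2-\alpha}\sum_{k\le n}|\Delta_k|^\alpha\le CMn^\gamma+CM^{2-\alpha}n\log^2n.$$
Taking $M=n^{(1-\gamma)/2}$ gives $\sum_{k\le n}\Delta_k^2=o(n)$.

By (11), the trajectory is stable and $r_n=O(n)$. Consequently,
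$$\mu_n^{-1}=O\big(n^{\beta_1}\log^{\beta_2}n+(n\log^2n)^{2/\alpha}\big).$$
Now (6), (7) and the Kronecker lemma yield (27). ∎

**Corollary 2 (unknown link).** *Let the hypotheses of Theorem 4 hold with a constant reference $y^*=G(v)$. In the controller, replace $\phi_k$ by $[\phi_k^\tau,1]^\tau$, the right side of (4) by $0$, and $g_k$ by $1$. Use (R1) and any $\mu>0$. Then the conclusions of Theorem 4 hold. This controller uses neither $G$ nor $v$.*

*Proof.* Keep $\Delta_k=\phi_k^\tau\theta^*-v$. Measure the estimation error from $M[\theta^{*\tau},-v]^\tau$, where $M>\mu L/2$. The inner product of this error with the extended regressor is $-M\Delta_k$. Hence (8) holds, with $M$ in the role of $\underline g$, and (28) holds with its first term multiplied by $M$. Lemma 2 is valid for any input. The rest of the proof is unchanged. ∎

**Remark 4.** Under the moment assumption, Liu et al. (2026) obtain the rate (27) with second term $n^{\varepsilon-1}$, $\varepsilon>2/\alpha$, provided that (1) holds. Theorem 4 replaces (1) by a condition on the zeros of $B$. Under (R1), it needs no parameter bound, no knowledge of the sign of $b_1$, no open-loop stability and no probing signal.

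The ingredients of $Q_k$ have precedents. Normalized gradient steps are a known remedy for flat losses (Hazan, Levy and Shalev-Shwartz, 2015), and data-dependent summable weights underlie the weighted least squares of Guo (1996). What is specific here is the clock $N_k$, which the minimum-phase property forces to stay bounded.

## 4. Examples

### 4.1 The tanh Plant of Liu et al.

Section 4.2 of Liu et al. (2026) takes $G=\tanh$, $p=3$, $q=2$ and
$$\theta^*=[0.01,\,3,\,-0.1,\,0.6,\,-0.3]^\tau.$$
The noise is Gaussian, the plant starts at rest, $y^*=0.5$, and $\theta_0=0.01\cdot\mathbf 1_5$. In our notation, $v=\operatorname{artanh}0.5\approx0.549$, $g_k=0.75$ and $\mu=0.6$. The polynomial $B(z)=0.6-0.3z$ has its zero at $z=2$. Thus Assumptions 1–3 and (12) hold.

To check (13), note that $u_0=100v$ and $\mu_0\le\mu/(g_0u_0)^2$. Hence
$$\bar y\le0.5-g_0v/\mu<-0.18,\qquad\chi=-0.01\,\bar y\ne0.$$
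By Theorem 1(ii), windup has positive probability in this example. The same is true if the algorithm starts at $\theta_0=\theta^*$, since then $\bar y<0.5$ and $\chi=1.5v-0.01\bar y>0$.

For this plant, (1) would imply $u_k^2=O(\log k)$. So, contrary to what is stated in that section, the example does not satisfy (1) almost surely. This does not contradict their control theorem, which assumes (1). Nor does it conflict with the plotted run, since the noise values in our construction are very unlikely.

With the correction (26) and any $\alpha>4$, the same plant is almost surely stable. For their exponents $\beta_1=1/2$ and $\beta_2=2/3$, the average squared control error is $o(n^{-1/2}\log^{2/3}n)$.

### 4.2 Links near the Threshold

The table classifies some links for the uncorrected algorithm with (R2) and $\beta_1<1$. The formulas describe odd links for large $x>0$. Theorem 4 applies to every row.

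| Link | Behavior of (4)–(5) | Result |
|---|---|---|
| saturation, sigmoid, tanh, ReLU | windup possible | Theorem 1 |
| $x^\kappa$, $0<\kappa<1$ | windup possible | Theorem 1 |
| $x/\log^\kappa x$, $\kappa\ge0$ | globally stable and optimal iff $\kappa\le1$ | Theorems 1 and 2 |
| $x/(\log x\,(\log\log x)^\kappa)$, $\kappa\ge0$ | under Assumption 4, globally stable and optimal iff $\kappa\le1$ | Corollary 1 |

## 5. Conclusion

The normalized SG controller needs a lower bound on the growth of the nonlinearity, and the exact bound is given by an integral test. The usual saturating links fail this test. A correction of finite total length removes the growth restriction and keeps the tracking rate.

Two questions about the uncorrected algorithm remain open. Theorems 2 and 3 do not cover trajectories on which the unprojected gain estimate approaches zero. We also do not know whether Assumption 4 can be dropped for links that pass the test but grow more slowly than $|x|/\log|x|$. Neither restriction applies to Theorem 4.
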